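\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Os}{O_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf Iterating Bayes maps marginalized along random axes, with near-optimal
simulation cost for mixing, strongly log-concave panel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Iterated filtering maximizes the likelihood of a dynamic model by simulation, but
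its convergence theorems do not say how much simulation is needed.
Wheeler, Abkemeier and Ionides scaled the method to large panels by marginalizing
between blocks of parameters. We show that marginalizing also within each block,
along random axes, gives an algorithm whose cost is nearly the least possible.
Consider $U$ units with $N$ observations each, at most $d$ shared parameters and
$d$ parameters specific to each unit. Suppose that the latent process mixes, that
the unit log-likelihoods are smooth and strongly concave on a large enough
neighborhood of the maximizer, and that the search starts within about one
standard error per parameter. Then order $UN^2d^2\epsilon^{-2}$ simulated
transitions give a log-likelihood error of $\epsilon$ per unit, up to powers of
logarithms and of the conditioning constants. For a single time series with a
Lipschitz Hessian, order $N^2d^2\epsilon^{-3/2}$ suffice. We prove matching lower
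bounds for every algorithm that uses the simulator as a black box. The results
hold for finitely many particles and non-Gaussian likelihoods, and require neither
weak nor sparse dependence among the parameters of a unit.
\end{abstract}

\section{Introduction}

Panel data consist of time series recorded on several units, such as towns,
patients or experimental populations. A mechanistic model describes each unit by a
latent Markov process that is measured with error. Some parameters are common to
the panel and others belong to a single unit. In many applications the latent
process can be simulated but its transition density is out of reach. Methods that
need only a simulator and the measurement density are called
\emph{plug-and-play}, and the number of simulated transitions is a natural measure
of their cost.

Iterated filtering is a plug-and-play method for likelihood maximization. The IF2
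algorithm of \citet{ionides15} uses a particle filter to apply Bayes' rule
repeatedly to the same data, as in data cloning \citep{lele07}, and perturbs the
parameter particles to keep them diverse. \citet{breto20} adapted it to panels,
and \citet{chen25} proved convergence with decreasing perturbations. With $J$
particles and $M$ iterations, the resulting error bounds take the form
$C_M/\sqrt{J}+\epsilon_M$. Neither the growth of $C_M$ nor its dependence on the
number of parameters is specified. \citet{ning23} control the particle error in
high dimensions for models that split into weakly coupled blocks.

\citet{wheeler25} proposed the marginalized panel iterated filter (MPIF), which
discards the dependence between the parameters of different units. It
outperformed the unmarginalized filter by a wide margin in their experiments.
Their theory for the marginalized map assumes exact Bayes updates, a Gaussian
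likelihood, scalar blocks and a bound on the correlation between shared and
unit-specific parameters. They also illustrate, in their Figure~1, that one can
marginalize every parameter of a single unit. This suggests that the benefit of
marginalization might not depend on panel structure at all.

We prove that it does not, provided the axes along which one marginalizes are
redrawn at random. The result is an iterated filter with an error bound that is
explicit in the numbers of particles, iterations, units, observations and
parameters. For mixing models with well-conditioned, locally strongly concave
log-likelihoods, its cost matches a lower bound for all plug-and-play algorithms
up to logarithmic factors. We know of no earlier optimality theorem for an
iterated filter.

Several ingredients have precedents. A Bayes update of a narrow prior moves its
mean along the score \citep{ionides11,doucet13}, and \citet{andrieu24} optimize by
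alternating Bayes updates with projections onto a parametric family. Copying each
coordinate from a different parent is the dominant recombination of evolution
strategies \citep{beyer95}. The approach to normality under repeated random
rotations goes back to \citet{kac56}. Our exponents in the dimension and the
accuracy are those attained in derivative-free optimization from unbiased
evaluations of the objective \citep{polyak90,akhavan24}, and our lower bound
adapts the method of \citet{shamir13}. The new point is that a swarm of filter
particles attains these rates, together with the best dependence on the length of
the data. It does so without unbiased log-likelihood evaluations, a parametric
search distribution or an imposed step size.

Section~\ref{sec:alg} gives the algorithm and its error bound
(Theorem~\ref{thm:upper}). Section~\ref{sec:maps} explains the role of the random
axes, and Section~\ref{sec:lower} states the lower bound
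(Theorem~\ref{thm:lower}). Assumptions and proofs are in the appendices.

\section{Iterated filtering with random axes}\label{sec:alg}

For $u\in 1{:}U$, unit $u$ has a latent Markov process $X_{u,0:N_u}$ and
observations $Y_{u,1:N_u}$, where $1\le N_u\le N$. Given $X_{u,n}$, the
observation $Y_{u,n}$ is independent of all other variables. Units are
independent. The law of unit $u$ depends on a shared parameter
$\phi\in\R^{d_\phi}$ and a unit-specific parameter $\psi_u\in\R^{d_\psi}$. For
data $y^*_{u,n}$ and $\theta=(\phi,\psi_{1:U})$, the log-likelihood is
\[
\ell(\theta)=\sum_{u=1}^U\ell_u(\phi,\psi_u),\qquad
\ell_u(\phi,\psi_u)=\log f_{Y_{u,1:N_u}}(y^*_{u,1:N_u};\,\phi,\psi_u).
\]
A single time series is the case $U=1$. Let $\hat\theta$ be the local maximizer
specified in Appendix~\ref{app:assumptions}. We measure error by the
log-likelihood gap per unit, and disagreement among the units by $\chi$:
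\[
G(\theta)=\frac{\ell(\hat\theta)-\ell(\theta)}{U},\qquad
\chi^2=\frac1U\sum_{u=1}^U\big|\nabla_\phi\ell_u(\hat\phi,\hat\psi_u)\big|^2 .
\]
Thus $\chi=0$ when $U=1$. The same is true in the Gaussian theorem of
\citet{wheeler25}, where all units are maximized at the same $\phi$.

We give every block a common dimension $d\ge\max(d_\phi,d_\psi)$ by appending dummy
coordinates. Each dummy coordinate $w$ starts at zero and multiplies the first
measurement weight of a unit by $e^{-w^2/2}$. This leaves the maximizer unchanged
and needs no simulation.

\begin{algorithm}[ht]
\caption{Iterated filtering marginalized along random axes}\label{alg}
\KwIn{Simulators of the latent process, evaluator of the measurement density,
data; starting point $(\phi^0,\psi^0_{1:U})$; numbers $J$ of particles and $M$ of
iterations; perturbation scale $\sigma$.}
Draw the swarms $\Phi_{1:J}$ from $\mathcal N(\phi^0,\sigma I)$ and
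$\Psi_{u,1:J}$ from $\mathcal N(\psi^0_u,\sigma I)$, for $u\in1{:}U$\;
\For{$k\in 1{:}MU$}{
  Draw $u$ uniformly from $1{:}U$\;
  \For{each of the two swarms $\Theta_{1:J}=\Phi_{1:J}$ and
       $\Theta_{1:J}=\Psi_{u,1:J}$}{
    Draw a uniformly random orthonormal basis $q_1,\dots,q_d$ of $\R^d$\;
    Draw indices $p(i,j)$ uniformly from $1{:}J$, and $Z_j$ from
    $\mathcal N(0,I)$\;
    Simultaneously for all $j$, replace $\Theta_j$ by
    $\sum_{i=1}^d\ip{q_i}{\Theta_{p(i,j)}}\,q_i+\sigma Z_j$\label{line:marg}\;
  }
  Simulate the initial state $X_j$ under $(\Phi_j,\Psi_{u,j})$, for
  $j\in1{:}J$\;
  \For{$n\in1{:}N_u$}{
    Advance each $X_j$ by one transition under $(\Phi_j,\Psi_{u,j})$\;
    Resample the triples $(X_j,\Phi_j,\Psi_{u,j})$ multinomially, with weights
    $f_{Y_{u,n}|X_{u,n}}(y^*_{u,n}\,|\,X_j;\,\Phi_j,\Psi_{u,j})$\;
  }
}
\KwOut{The vector $\bar\theta^M$ of swarm means.}
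\end{algorithm}

All draws in Algorithm~\ref{alg} use independent randomness. We call one pass of
the outer loop a \emph{visit}. As in MPIF, a visit leaves the swarms of the other
units untouched. The main difference is line~\ref{line:marg}, which takes each
coordinate of a new particle from a separately chosen parent. In addition, units
are visited at random and parameters are perturbed once per visit. The simulator
is called at most $MUJ(N+1)$ times.

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ with the following property. Suppose that
\ref{a1}--\ref{a5} of Appendix~\ref{app:assumptions} hold with conditioning
constant $\kappa$, smoothness $\beta\in[2,3]$ and starting distance
$r\in[1,\sqrt d\,]$. Let $0<\delta\le1/2$ and $\lambda=\kappa\log(JMU/\delta)$, and
suppose that
\begin{equation}\label{eq:tuning}
d\ge\lambda^A,\qquad 0<\sigma\le\frac{1}{\lambda^Ad},\qquad
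J\ge\frac{\lambda^AN}{\sigma}.
\end{equation}
Then there is an event $\Omega$ with $\prob(\Omega)\ge1-\delta$ such that
\begin{equation}\label{eq:main}
\E\big[G(\bar\theta^M)1_\Omega\big]\le\lambda^A
\Big\{r^2e^{-M\sigma/\kappa^7}+\frac{dN}{J}+(d\sigma)^{\beta-1}
+\sigma\chi^2\Big\}.
\end{equation}
On $\Omega$, we also have
$|\bar\phi^M-\hat\phi|^2+U^{-1}\sum_u|\bar\psi^M_u-\hat\psi_u|^2
\le2G(\bar\theta^M)$.
\end{theorem}

\begin{proof}[Proof outline]
Random axes keep the low-order cumulants of each swarm close to those of an
isotropic normal distribution. The perturbations and the curvature of the
log-likelihood then hold its variance at order $\sigma$. Consequently the swarm
means follow a noisy gradient recursion, which we control with a Lyapunov
function. The details are in Appendix~\ref{app:upper}.
\end{proof}

The four terms in Eq.~\eqref{eq:main} come from the starting point, the particle
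filter, the width of the swarms and the random choice of units. The particle
term grows only polylogarithmically in $M$ and $U$. The first condition in
Eq.~\eqref{eq:tuning} can be met with dummy coordinates. Balancing the terms
gives the following cost, where $d_*=\max(d_\phi,d_\psi)$ and $\Ot$ hides a fixed
power of $\kappa\log(2UNd_*/\epsilon)$.

\begin{corollary}\label{cor}
Suppose that \ref{a1}--\ref{a5} hold with $d=d_*$, and that either $\beta=2$ or
$\chi=0$. For each $\epsilon\in(0,1)$, Algorithm~\ref{alg} can be tuned, with
dummy coordinates if needed, so that
\[
J=\Ot\big(Nd_*/\epsilon\big),\qquad
M=\Ot\big(d_*\epsilon^{-1/(\beta-1)}\big),\qquad
\prob\big(G(\bar\theta^M)\le\epsilon\big)\ge 9/10 .
\]
It then makes $\Ot\big(UN^2d_*^2\epsilon^{-\beta/(\beta-1)}\big)$ simulator calls.
\end{corollary}

The case $\beta=2$ asks nothing of the Hessian beyond continuity and the bounds on
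its eigenvalues. The case $\beta=3$ is that of a Lipschitz Hessian.

\section{Iterating Bayes maps marginalized along random axes}\label{sec:maps}

Write $\mathcal M_Q\pi$ for the product of the marginals of $\pi$ along a basis
$Q$. For one block and a likelihood $L$, Algorithm~\ref{alg} is a particle version
of the recursion
\[
\nu_m=(\mathcal M_{Q_m}\pi_m)*\mathcal N(0,\sigma^2I),\qquad
\pi_{m+1}\propto L\,\nu_m .
\]
Marginalization preserves the mean and the total variance. Its effect on shape
comes from the additivity of cumulants. If independent coordinates $z_i$ have
$j$th cumulants $k_{j,i}$, then $\ip{a}{z}$ has $j$th cumulant
$\sum_ia_i^jk_{j,i}$. A random unit vector $a$ has entries of order $d^{-1/2}$.
Each change of basis therefore evens out the variances and shrinks the higher
cumulants, so distortions caused by resampling do not accumulate.

Only the mean $\mu$ and the average variance $V$ retain a long memory. Informally,
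\[
\mu'\approx\mu+V\nabla\log L(\mu),\qquad V'\approx V+\sigma^2-hV^2,
\]
where $h$ is the average curvature. So $V$ settles near $\sigma/\sqrt h$ and acts
as a step size. Appendix~\ref{app:upper} proves precise versions of both
relations.

Redrawing the axes is essential for Theorem~\ref{thm:upper}. Take $U=1$, and
suppose that line~\ref{line:marg} uses the coordinate axes, or copies whole
particles. The first coordinate of any particle is then an initial draw plus one
perturbation from each visit. The expected largest absolute value of $J$ standard
normal variables is at most $\sqrt{2\log(2J)}$, so
\[
\E\big|\bar\phi^M_1-\phi^0_1\big|\le(\sqrt\sigma+M\sigma)\sqrt{2\log(2J)} .
\]
Removing a starting error of $\sqrt d$ in this coordinate thus takes $M\sigma$ of
order at least $\sqrt{d/\log J}$. With random axes, $M\sigma$ need only be
logarithmic.

\section{Optimality among plug-and-play algorithms}\label{sec:lower}

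By a \emph{plug-and-play algorithm with budget $T$} we mean any randomized
procedure that knows the data, the measurement densities and the initial
distributions, and makes at most $T$ calls to the transition simulator. At each
call it chooses a unit, a time, a state and a parameter value, using everything it
has seen. It receives a fresh draw of the next state. It has no access to the
internal random numbers of the simulator.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$U,N,d\ge1$, $d_\phi\le d_\psi=d$, $\beta\in[2,3]$ and $0<\epsilon\le c$. For every
plug-and-play algorithm with budget
\[
T\le c\,UN^2d^2\epsilon^{-\beta/(\beta-1)},
\]
there is a model on which its output $\tilde\theta$ satisfies
$\prob(G(\tilde\theta)>\epsilon)>1/4$. This model satisfies \ref{a1}--\ref{a5}
with $\kappa=10$, $r=1$ and starting point zero, and it has $\chi=0$.
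\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Corollary~\ref{cor}, it
determines the worst-case simulation cost up to logarithmic factors when $\kappa$
is fixed and $d_\phi\le d_\psi=d$. The cost is $UN^2d^2\epsilon^{-2}$ for panels
with $\beta=2$, and $N^2d^2\epsilon^{-\beta/(\beta-1)}$ for a single series with
any $\beta\in[2,3]$.

\section{Discussion}

Marginalization was introduced as a way to trade some bias for less particle
depletion. In the class studied here, discarding all dependence among the
parameters at every visit is compatible with the best possible simulation cost.
Correlation in the likelihood enters the bound only through the condition number.
The discarded information does matter for other purposes. The swarms are nearly
isotropic, so their covariance does not estimate the inverse Fisher information.

The results have several limits. Theorem~\ref{thm:upper} concerns
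Algorithm~\ref{alg}, not MPIF as published. It is local, and does not select among
modes. The powers of $\kappa$ and of the logarithm are large and have not been
optimized, and we report no numerical experiments. We count simulator calls only;
line~\ref{line:marg} takes a further $O(Jd^2)$ arithmetic operations per visit.
The lower bound is for the worst case, and does not apply to methods that
differentiate the simulator or reuse its random numbers. Finally, for $\beta>2$
and $\chi>0$, the term $\sigma\chi^2$ leaves a gap between our upper and lower
bounds.

\appendix

\section{Assumptions for Theorem~\ref{thm:upper}}\label{app:assumptions}

Vectors carry the Euclidean norm and higher derivatives the operator norm. Let
$\ell_{u,n}$ be the log-likelihood of $y^*_{u,1:n}$, with $\ell_{u,0}=0$. Fix
$\kappa\ge10$, $\beta\in[2,3]$, $r\in[1,\sqrt d\,]$ and a stationary point
$\hat\theta$ of $\ell$. Put
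\[
\mathcal B_u=\big\{(\phi,\psi):\ |\phi-\hat\phi|\le\kappa^6r,\
|\psi-\hat\psi_u|\le\kappa^6r\big\}.
\]
For every $u$ and $n\in1{:}N_u$, we assume that $\ell_{u,n}$ is twice continuously
differentiable on $\mathcal B_u$, and that the following hold for all
$\vartheta,\vartheta'\in\mathcal B_u$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} $I\preceq-\nabla^2\ell_u(\vartheta)\preceq\kappa I$.
\item\label{a2} $\|\nabla^2\ell_u(\vartheta)-\nabla^2\ell_u(\vartheta')\|
\le\kappa|\vartheta-\vartheta'|^{\beta-2}$.
\item\label{a3} $\|\nabla^2\ell_{u,n}(\vartheta)\|\le\kappa$ and
$|\nabla\ell_{u,n}(\hat\phi,\hat\psi_u)|\le\kappa\sqrt d$.
\item\label{a4} For all states $x,x'$,
\[
0<f_{Y_{u,n:N_u}|X_{u,n}}(y^*_{u,n:N_u}\,|\,x;\,\vartheta)\le
\kappa\,f_{Y_{u,n:N_u}|X_{u,n}}(y^*_{u,n:N_u}\,|\,x';\,\vartheta).
\]
\item\label{a5} $|\phi^0-\hat\phi|\le r$ and $|\psi^0_u-\hat\psi_u|\le r$.
\end{enumerate}
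Condition~\ref{a1} scales the parameters so that a standard error computed from one
unit is of order one. For $\beta=2$, it implies \ref{a2}. Condition~\ref{a3} allows
each partial score to have coordinates of order one on this scale.
Condition~\ref{a4} is the mixing condition. It holds for every $N$ if a change of
the current state alters the measurement density, and the transition kernel, by a
factor of at most $\sqrt\kappa$ each. Dummy coordinates preserve all five
conditions and the value of $\chi$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Conventions}

Translate the parameters so that $\hat\theta=0$, and set
\[
t=\log(JMU/\delta),\quad\eta=\lambda^{-A/4},\quad\tau=N/J,\quad
b=3\lambda\sqrt\sigma,\quad v=\frac{\sigma}{4\kappa}.
\]
Eq.~\eqref{eq:tuning} gives $t\ge A$, $\max(d,N,1/\sigma)\le J$ and
\begin{equation}\label{eq:small}
1/d\le\eta^4,\qquad d\sigma\le\eta^4,\qquad\tau\le\eta^4\sigma,\qquad
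\sigma\le\eta^8 .
\end{equation}
The letters $c,C$ denote positive absolute constants that do not depend on $A$. We
write $x\lesssim y$, or $x=\Os(y)$, when $|x|\le\lambda^Cy$. Taking $A$ large makes
any $\Os(\eta)$ quantity smaller than a prescribed negative power of $\lambda$, and
we do so finitely many times.

A number is \emph{negligible} if it is at most $Ce^{-ct^2}$. Multiplying it by a
fixed power of $e^t=JMU/\delta$ leaves it negligible, which justifies all union
bounds below. An event is \emph{very likely} if its complement has negligible
probability. We use the inequalities of Hoeffding, Bernstein, Azuma and McDiarmid,
and two further facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} If $a$ is uniform on the unit sphere of $\R^d$ and $F$ is
$1$-Lipschitz there, then $\prob(|F(a)-\E F(a)|>s/\sqrt d)\le2e^{-cs^2}$
\citep[Theorem~5.1.4]{vershynin18}.
\item\label{f2} If $z$ has independent coordinates in $[-b,b]$, and $F$ is convex
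and $1$-Lipschitz on this cube, then $F(z)$ differs from its median by more than
$sb$ with probability at most $4e^{-s^2/16}$ \citep[Theorem~6.6]{talagrand96}.
\end{enumerate}
Suppose that $\nabla F(0)=0$ and $\|\nabla^2F\|\le h$ on $[-b,b]^{2d}$. Then $F$ is
the difference of the convex functions $F+h|z|^2/2$ and $h|z|^2/2$, both with
Lipschitz constant at most $2hb\sqrt{2d}$. Hence \ref{f2} gives
\begin{equation}\label{eq:conc}
\|F(z)-\E F(z)\|_{L^4}\lesssim h\,\sigma\sqrt d .
\end{equation}

Replace each coordinate of $Z_j$ along the current axes by a standard normal
variable conditioned on $[-\lambda,\lambda]$. The original and modified algorithms
can be coupled so that they very likely coincide, and we analyze the modified one.
Its perturbations have a variance $\sigma_1^2$ that differs negligibly from
$\sigma^2$.

Define the \emph{spread} of a swarm $S$ in $\R^d$, viewed as an empirical measure,
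by $V=\sigma_1^2+d^{-1}\tr\Cov(S)$. Given the axes, line~\ref{line:marg} produces
$J$ independent draws from a law with the same mean as $S$. Under this law the
centered coordinates $z_i$ along the axes are independent. Write $k_{j,i}$ for
their cumulants, so that $V$ is the average of the $k_{2,i}$. Call the law
\emph{round} if, for all $i$,
\begin{equation}\label{eq:round}
|z_i|\le b,\qquad|k_{2,i}-V|\le\eta\sigma^{3/2},\qquad
|k_{3,i}|\le\eta\sigma^2,\qquad|k_{4,i}|\le\eta\sigma^{5/2}.
\end{equation}
Call the swarm \emph{good} if random axes give a round law with probability at
least $1-e^{-c_0t^2}$. The absolute constant $c_0$ is fixed in
Lemma~\ref{lem:round}.

\subsection{A single visit}

Consider a visit to unit $u$, conditionally on the past and on the axes. Let $\nu$
be the joint law on $\R^{2d}$ of a pair $(\Phi_j,\Psi_{u,j})$ produced by
line~\ref{line:marg}. Let $\mu$ be its mean and $z$ the deviation from $\mu$. Put
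$g=\nabla\ell_u(\mu)$, and express all vectors in the current axes. Call the visit
\emph{standard} if
\begin{itemize}
\item the laws of both blocks are round, with spreads in $[v,2\sigma]$;
\item the unit ball about $\mu$ lies in $\mathcal B_u$;
\item $|g_i|\le t|g|/\sqrt d$ for all $i$.
\end{itemize}
In a standard visit, \ref{a3} gives $|\nabla\ell_{u,n}(\mu)|\lesssim\sqrt d$, so
$|g_i|\lesssim1$. Also $|z|\le b\sqrt{2d}\lesssim\eta^2$.

Let $\pi\propto e^{\ell_u}\nu$ be the exact posterior. Let $S'$ be the empirical
measure of the parameter pairs at the end of the visit. The first lemma uses the
usual telescoping decomposition of a particle filter \citep{delmoral04}.

\begin{lemma}\label{lem:filter}
In a standard visit, let $f=\ip{a}{z}^j$, where $a$ is a fixed unit vector and
$1\le j\le4$. Then $|\pi(f)|\lesssim\sigma^{j/2}$ and
$|\E S'(f)-\pi(f)|\lesssim\sigma^{j/2}\tau$. Very likely,
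$|S'(f)-\pi(f)|\lesssim\sigma^{j/2}\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set where $|\ip{a}{z}|\le tb$ and
$|\ell_{u,n}(\mu+z)-\ell_{u,n}(\mu)|\le1$ for all $n$. By Hoeffding's inequality,
very likely $|\ip{a}{z}|\le tb$ and
$\ip{\nabla\ell_{u,n}(\mu)}{z}=\Os(\sqrt{d\sigma})$. The Taylor remainder is
$\Os(d\sigma)$. So $\nu(\mathcal A^c)$ is negligible.

The remainder for $\ell_u$ lies in $[-1,0]$, so $d\pi/d\nu\le e^{1+\ip{g}{z}}$.
The second moment of this bound under $\nu$ is at most $e^{2+2b^2|g|^2}\le e^3$.
Hence $\pi(\mathcal A^c)$ is negligible too. Since $|f|\le1$, conditioning $\nu$ on
$\mathcal A$ changes all the expectations and probabilities in the lemma
negligibly. We make this change. Now $|f|\le F:=(tb)^j$, which proves the first
claim.

Let $h_n(\vartheta,x)$ be the conditional likelihood in \ref{a4}, and put
$h_{N_u+1}=1$. The number $\exp\{\ell_u(\vartheta)-\ell_{u,n-1}(\vartheta)\}$ is an
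average of $h_n(\vartheta,\cdot)$. Thus, for parameters in $\mathcal A$, any two
values of $h_n$ have ratio at most $\Gamma=e^4\kappa^2$. Let $S_n$ be the empirical
measure of the particles just before the $n$th resampling, with $S_{N_u+1}=S'$.
Define
\[
T_0=\pi(f),\qquad T_n=S_n(fh_n)/S_n(h_n),\quad 1\le n\le N_u+1 .
\]
Given the earlier generations, the particles of $S_n$ are independent draws from a
law $P_n$. The Markov property gives $P_n(fh_n)/P_n(h_n)=T_{n-1}$. Therefore
$T_n-T_{n-1}=D_1/D_2$, where
\[
D_1=S_n\big((f-T_{n-1})h_n\big)/P_n(h_n),\qquad
D_2=S_n(h_n)/P_n(h_n)\ge1/\Gamma .
\]
These are averages with conditional means $0$ and $1$. The conditional mean of
$D_1/D_2$ is thus that of $D_1(1-D_2)/D_2$. By the Cauchy--Schwarz inequality, it
is at most $C\Gamma^3F/J$ in absolute value. Summing over $n$ proves the second
claim.

Changing one particle of $S_n$ changes $T_n$ by at most $C\Gamma F/J$. By
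McDiarmid's bound, each centered increment is conditionally sub-Gaussian with
variance parameter $C\Gamma^2F^2/J$. Their sum is therefore very likely at most
$Ct\Gamma F\sqrt\tau$ in absolute value.
\end{proof}

Let $B$ denote either block, and $V_B$ its spread. Let $\mathbf V$ be the diagonal
matrix equal to $V_B$ on block $B$.

\begin{lemma}\label{lem:bayes}
In a standard visit, the following hold for each block $B$.
\begin{enumerate}[label=(\alph*)]
\item $|\pi(z)-\mathbf Vg|\lesssim
\sigma\{\sqrt\sigma|g|+(d\sigma)^{(\beta-1)/2}\}$.
\item $d^{-1}\sum_{i\in B}\Var_\pi(z_i)=V_B-hV_B^2+\Os(\eta\sigma^2)$ for some
$h\in[1,\kappa]$.
\item There are numbers $\tilde k_{j,i}=k_{j,i}+\Os(\sigma^{(j+1)/2})$ such that,
for every unit vector $a$ and $j=2,3,4$, the $j$th cumulant of $\ip{a}{z}$ under
$\pi$ is $\sum_ia_i^j\tilde k_{j,i}+\Os(\eta^2\sigma^{(j+1)/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
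Write $\ell_u(\mu+z)=\ell_u(\mu)+\ip{g}{z}+\rho(z)$. We first absorb the linear
term. Let $\Et$ denote expectation under the law proportional to
$e^{\ip{g}{z}}\nu$. Its coordinates are still independent. Let $m_i$ and
$\tilde k_{j,i}$ be their means and cumulants, and put $\tilde z=z-m$.

These means and cumulants are derivatives at $g_i$ of the cumulant generating
function of $z_i$. For $j\le5$, the $j$th derivative of that function is bounded
everywhere by $Cb^j$. Taylor's theorem gives
$\tilde k_{j,i}=k_{j,i}+\Os(\sigma^{(j+1)/2})$, and more precisely
\[
m_i=g_ik_{2,i}+\Os(g_i^2\sigma^{3/2}),\qquad
\tilde k_{2,i}=k_{2,i}+g_ik_{3,i}+\tfrac12g_i^2k_{4,i}+\Os(\sigma^{5/2}).
\]
By Eqs.~\eqref{eq:small} and \eqref{eq:round}, it follows that
\begin{equation}\label{eq:tilt}
|m-\mathbf Vg|\lesssim\sigma^{3/2}|g|,\quad
|\tilde k_{2,i}-k_{2,i}|\lesssim\eta\sigma^2,\quad
|\tilde k_{3,i}|\lesssim\sigma^2,\quad|\tilde k_{4,i}|\lesssim\sigma^{5/2}.
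\end{equation}

Next, $\pi(F)=\Et(wF)$ with $w=e^\rho/\Et e^\rho$. Put $\bar\rho=\rho-\Et\rho$ and
$\omega=\sigma\sqrt d\le\eta^2\sqrt\sigma$. We have $|\rho|\le1$, and
Eq.~\eqref{eq:conc} gives $\|\bar\rho\|_{L^4}\lesssim\omega$, with norms now taken
under $\Et$. Expanding the exponential yields
\begin{equation}\label{eq:w}
\|w-1\|_{L^2}\lesssim\omega,\qquad\|w-1-\bar\rho\|_{L^2}\lesssim\omega^2 .
\end{equation}
Applying the Cauchy--Schwarz inequality in each direction also shows that, for any
scalar function $F$,
\begin{equation}\label{eq:cs}
|\Et(\tilde zF)|\lesssim\sqrt\sigma\,\|F-\Et F\|_{L^2}.
\end{equation}

(a) Let $H=\nabla^2\ell_u(\mu)$ and $\rho_1(z)=\rho(z)-z^THz/2$. By \ref{a2},
$\|\nabla^2\rho_1\|\lesssim(d\sigma)^{(\beta-2)/2}$ on the cube.
Eqs.~\eqref{eq:conc} and \eqref{eq:cs} give
$|\Et(\tilde z\rho_1)|\lesssim\sigma(d\sigma)^{(\beta-1)/2}$. By independence,
\[
\Et(\tilde z_i\,z^THz/2)=\tilde k_{2,i}(Hm)_i+H_{ii}\tilde k_{3,i}/2,
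\]
and this vector has norm $\Os(\sigma^2|g|+\sigma^2\sqrt d)$. By Eqs.~\eqref{eq:w}
and \eqref{eq:cs}, the vector $\pi(z)=m+\Et(\tilde zw)$ is within
$\Os(\sqrt\sigma\omega^2)$ of $m+\Et(\tilde z\rho)$. Both $\sigma^2\sqrt d$ and
$\sqrt\sigma\omega^2$ are at most $d\sigma^2\le\sigma(d\sigma)^{(\beta-1)/2}$.
Combining these bounds with Eq.~\eqref{eq:tilt} proves (a).

(b) The sum of the variances is $\Et(w|\tilde z_B|^2)-|\Et(w\tilde z_B)|^2$. The
second term is $\Os(\sigma\omega^2)$. By independence, $|\tilde z_B|^2$ has
standard deviation $\Os(\omega)$. So Eq.~\eqref{eq:w} gives
\begin{equation}\label{eq:var}
\sum_{i\in B}\Var_\pi(z_i)=\sum_{i\in B}
\Big[\tilde k_{2,i}+\Et\{(\tilde z_i^2-\tilde k_{2,i})\rho\}\Big]
+\Os(\omega^3+\sigma\omega^2).
\end{equation}
The remainder is $\Os(d\eta\sigma^2)$. Fix $i\in B$ and consider the polynomial
\[
p(x)=x^2-(\tilde k_{3,i}/\tilde k_{2,i})x-\tilde k_{2,i}.
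\]
Replacing $\tilde z_i^2-\tilde k_{2,i}$ by $p(\tilde z_i)$ changes the $i$th summand
of Eq.~\eqref{eq:var} by $\Os(\sigma^{3/2}\omega)=\Os(\eta\sigma^2)$. The variable
$p(\tilde z_i)$ is orthogonal to all affine functions of $\tilde z_i$, and $p$ has
two distinct real roots of size $\Os(\sqrt\sigma)$.

Hold the other coordinates fixed, and subtract from $\rho$ its affine interpolant
at these roots. By the interpolation remainder formula and \ref{a1}, what is left
is $p(\tilde z_i)$ times a factor in $[-\kappa/2,-1/2]$. Thus
$\Et\{p(\tilde z_i)\rho\}$ lies between $-\kappa/2$ and $-1/2$ times
\[
\Et\,p(\tilde z_i)^2
=2\tilde k_{2,i}^2+\tilde k_{4,i}-\tilde k_{3,i}^2/\tilde k_{2,i}
=2V_B^2+\Os(\sigma^{5/2}).
\]
Averaging over $i$ and using Eq.~\eqref{eq:tilt} proves (b).

(c) For $j\le4$, Hoeffding's inequality gives
$\|\ip{a}{\tilde z}^j\|_{L^2}\lesssim\sigma^{j/2}$. By Eq.~\eqref{eq:w}, weighting
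by $w$ changes the $j$th moment of $\ip{a}{\tilde z}$ by
$\Os(\omega\sigma^{j/2})$. The $j$th cumulant is a polynomial of weighted degree
$j$ in the moments, so it changes by the same order. Under $\Et$, it equals
$\sum_ia_i^j\tilde k_{j,i}$.
\end{proof}

\begin{lemma}\label{lem:round}
For a suitable absolute constant $c_0$, the two swarms produced by a standard visit
are very likely good. So are the initial swarms.
\end{lemma}

\begin{proof}
Fix a block, and draw new axes for it independently of the visit. Each new axis $a$
is uniform on the sphere of that block. Write $a_i$ for its coordinates in the old
axes, and $\bar k$ for the block average of the $\tilde k_{2,i}$. We have
$|\tilde k_{2,i}-\bar k|\lesssim\sigma^{3/2}$. By \ref{f1}, very likely
\[
\max_i|a_i|\le t/\sqrt d,\qquad
\Big|\sum_ia_i^2(\tilde k_{2,i}-\bar k)\Big|\lesssim\sigma^{3/2}/\sqrt d .
\]
Condition on such an $a$. For $j=3,4$, Eq.~\eqref{eq:tilt} gives
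\[
\Big|\sum_ia_i^j\tilde k_{j,i}\Big|\le\max_i|a_i|\,\max_i|\tilde k_{j,i}|
\lesssim\sigma^{(j+1)/2}/\sqrt d .
\]
Apply Lemma~\ref{lem:bayes}(c) and Lemma~\ref{lem:filter}, recalling that
$d^{-1/2}\le\eta^2$ and $\sqrt\tau\le\eta^2\sqrt\sigma$. Very likely, the cumulants
of $\ip{a}{z}$ under $S'$ of orders $j=2,3,4$ are within
$\Os(\eta^2\sigma^{(j+1)/2})$ of $\bar k,0,0$, respectively. The next perturbation
adds $\sigma_1^2$, $0$ and $\Os(\sigma^4)$ to them. This holds for all $d$ new axes
at once. Since an $\Os(\eta^2)$ quantity is at most $\eta$, the three cumulant
conditions in Eq.~\eqref{eq:round} follow.

Under $\nu$, the sum $\ip{a}{z}$ has variance at most $3\sigma$. Its independent
terms are bounded by $bt/\sqrt d\le\sqrt\sigma/\lambda$. By Bernstein's inequality,
very likely all $J$ draws satisfy $|\ip{a}{z}|\le\lambda\sqrt\sigma$. Resampling
only copies these draws. After centering and perturbing, the new coordinate is
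therefore bounded by $2\lambda\sqrt\sigma+\lambda\sigma\le b$.

We have shown that the new law fails to be round with probability at most
$Ce^{-c_1t^2}$, over both the visit and the new axes. Here $c_1$ is absolute and
does not involve $c_0$. If $c_0\le c_1/2$, Markov's inequality shows that the swarm
is very likely good.

For an initial swarm, the deviations from the starting point along any axis are
independent $\mathcal N(0,\sigma)$ variables. Very likely they are bounded by
$\lambda\sqrt\sigma$, and their sample moments of order $j\le4$ have errors
$\Os(\sigma^{j/2}J^{-1/2})$. Since $J^{-1/2}\le\eta^2\sqrt\sigma$, the same
conclusion holds, after decreasing $c_1$ if necessary.
\end{proof}

We collect what is needed about the means and spreads. Put
$s_0^2=d\tau+(d\sigma)^{\beta-1}\le2d\sigma$. Let $\Delta=S'(z)$ be the change in
the two swarm means during a standard visit. Lemma~\ref{lem:filter} applies in
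every direction, so $|\E\Delta-\pi(z)|\lesssim\sqrt\sigma\tau\le\sigma s_0$. Very
likely, $|\Delta-\pi(z)|\lesssim\sqrt{d\sigma\tau}\le\sqrt\sigma s_0$. With
Lemma~\ref{lem:bayes}(a), this gives
\begin{gather}
\E\Delta=\mathbf Vg+e,\qquad
|e|\lesssim\sigma(\sqrt\sigma|g|+s_0)\lesssim\eta^2\sigma,\label{eq:mean}\\
|\Delta|\lesssim\sqrt\sigma(\sqrt\sigma|g|+s_0)\lesssim\sigma\sqrt d
\quad\text{very likely.}\label{eq:step}
\end{gather}
The new spread is $V_B'=\sigma_1^2+d^{-1}\sum_{i\in B}\{S'(z_i^2)-S'(z_i)^2\}$. By
Lemma~\ref{lem:filter}, the $i$th summand estimates $\Var_\pi(z_i)$ with bias
$\Os(\sigma\tau)$, and very likely with error $\Os(\sigma\sqrt\tau)$.
Lemma~\ref{lem:bayes}(b) then yields
\begin{equation}\label{eq:spread}
\E V_B'-V_B=\sigma^2-hV_B^2+\Os(\eta\sigma^2),\qquad
|V_B'-V_B|\lesssim\eta^2\sigma^{3/2}\quad\text{very likely.}
\end{equation}
Both $|\Delta|$ and $|V_B'-V_B|$ are always at most one.

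\subsection{Iterating the visits}

We use an elementary drift bound of the type studied by \citet{hajek82}.

\begin{lemma}\label{lem:drift}
Let $\xi_k$ be an adapted process with $\xi_0\le x$, and let $T\le MU$ be a
stopping time. For $k<T$, suppose that $\xi_{k+1}-\xi_k\le I_{k+1}$, where $I_k$ is
adapted and bounded by $e^{Ct}$. Suppose that, conditionally on the past,
$|I_{k+1}|\le D$ very likely, and $\E I_{k+1}\le-\alpha$ whenever $\xi_k>x$. If
$\alpha\ge e^{-Ct}$, then very likely
\[
\max_{k\le T}\xi_k\le x+D+2t^2D^2/\alpha .
\]
\end{lemma}

\begin{proof}
Replace $I_k$ by $I_k1\{|I_k|\le D\}$. Very likely this changes no term, and the
conditional means above the level $x$ remain at most $-\alpha/2$. By Azuma's
inequality, very likely the centered terms sum to at most $2tD\sqrt n$ on every
interval of $n$ steps. Starting from the last time at or below $x$, the excess over
$x$ is then at most $D+\sup_n(2tD\sqrt n-\alpha n/2)$.
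\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof, $\theta=(\phi,\psi_{1:U})$ denotes the current swarm means. Write
$V_0$ for the shared spread and $V_u$ for the spread of unit $u$. Put
\[
\|\psi\|^2=\frac1U\sum_u|\psi_u|^2,\quad
\mathbf g_0=\frac1U\sum_u\nabla_\phi\ell_u,\quad
\mathbf g_u=\nabla_\psi\ell_u,\quad
\|\mathbf g\|^2=\frac1U\sum_{u=1}^U|\mathbf g_u|^2 .
\]
On the product of the balls of radius $\kappa^6r$, the function $G$ is $1$-strongly
convex and $\kappa$-smooth for the squared norm $|\phi|^2+\|\psi\|^2$. Let
$\phi^*(\psi)$ minimize $G$ over $|\phi|\le\kappa^6r$, and let $P(\psi)$ be the
minimum. Strong convexity gives
\begin{equation}\label{eq:convex}
\begin{gathered}
|\phi|^2+\|\psi\|^2\le2G\le|\mathbf g_0|^2+\|\mathbf g\|^2,\qquad
\|\psi\|^2\le2P,\\
|\phi-\phi^*|\le|\mathbf g_0|,\qquad2(G-P)\le|\mathbf g_0|^2 .
\end{gathered}
\end{equation}
The shared swarm moves $U$ times as often as the others. We therefore use the
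Lyapunov function
\[
W=P+KG/U,\qquad K=33\kappa^3 .
\]

Call the state of the algorithm \emph{regular} if all swarms are good, all spreads
lie in $[v,2\sigma]$, and
\begin{equation}\label{eq:regular}
W\le35\kappa^4r^2,\qquad|\phi|\le3\kappa^4r,\qquad\max_u|\psi_u|\le7\kappa^5r .
\end{equation}
Very likely, the initial spreads are $\sigma(1+\Os(\eta))$ and the initial means are
within $\Os(\eta)$ of the starting point. Then $W\le34\kappa^4r^2$ by \ref{a5}.
With Lemma~\ref{lem:round}, the initial state is thus very likely regular. We
condition on such a start.

From a regular state, the next visit is very likely standard for each choice of
$u$, by goodness and \ref{f1}. Halt the algorithm at the first irregular state.
Also halt it, without moving, if a visit is not standard. This changes the
conditional moments of a visit negligibly. The spreads, and the gradient as a
vector, do not depend on the axes. So Eqs.~\eqref{eq:mean}--\eqref{eq:spread} hold
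conditionally on just the regular state and on $u$.

\medskip\noindent\emph{Step 1: expected progress.}
Put $s^2=s_0^2+\sigma\chi^2\lesssim\eta^4$. We have
$U^{-1}\sum_u|\nabla\ell_u|^2\lesssim\chi^2+G$. Averaging Eqs.~\eqref{eq:mean} and
\eqref{eq:step} over $u$ gives
\begin{equation}\label{eq:err}
\E|e|^2/v+\E|\Delta|^2\lesssim\sigma(s^2+\sigma G).
\end{equation}
Split $\Delta$ into its shared and unit-specific parts $\Delta_0$ and $\Delta_u$.
Let $\mathbf g_u^*=\nabla_\psi\ell_u(\phi^*,\psi_u)$, and mark quantities after the
visit by a prime. Smoothness and the inequality
$P(\psi')\le G(\phi^*(\psi),\psi')$ show that
\begin{align*}
G'-G&\le I_G:=-\ip{\mathbf g_0}{\Delta_0}-U^{-1}\ip{\mathbf g_u}{\Delta_u}
+\kappa|\Delta|^2/2,\\
U(P'-P)&\le I_P:=-\ip{\mathbf g_u^*}{\Delta_u}+\kappa|\Delta|^2/2 .
\end{align*}
By Eqs.~\eqref{eq:mean} and \eqref{eq:err} and Young's inequality,
\begin{equation}\label{eq:G}
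\E I_G\le-\tfrac v2|\mathbf g_0|^2+\lambda^C\sigma(s^2+\sigma G).
\end{equation}
Eq.~\eqref{eq:convex} gives $|\mathbf g_u^*-\mathbf g_u|\le\kappa|\mathbf g_0|$.
Writing $e_u$ for the unit-specific part of $e$, Young's inequality yields
\[
-\ip{\mathbf g_u^*}{V_u\mathbf g_u+e_u}\le
-\tfrac12V_u|\mathbf g_u|^2+2V_u\kappa^2|\mathbf g_0|^2+2|e|^2/V_u .
\]
Since $v\le V_u\le8\kappa v$, we obtain
\[
\E I_P\le-\tfrac v2\|\mathbf g\|^2+16\kappa^3v|\mathbf g_0|^2
+\lambda^C\sigma(s^2+\sigma G).
\]
Add $K$ times Eq.~\eqref{eq:G}. By Eq.~\eqref{eq:convex}, the gradient terms total
at most $-vG$. The error terms containing $G$ total at most $vG/2$. Also
$W\le(K+1)G$, and $\gamma:=\sigma/\kappa^7\le v/(2K+2)$. Hence
\begin{equation}\label{eq:W}
W'-W\le I_W:=\frac{I_P+KI_G}{U},\qquad
\E I_W\le\frac{-\gamma W+\lambda^C\sigma s^2}{U}.
\end{equation}

\medskip\noindent\emph{Step 2: the state very likely stays regular.}
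Lemma~\ref{lem:round} keeps the swarms good. For the other conditions we apply
Lemma~\ref{lem:drift} up to the halting time. For a unit-specific quantity, we count
only the visits to that unit.

By Eq.~\eqref{eq:spread}, a spread has drift at most $-\sigma^2/2$ above
$3\sigma/2$, and at least $\sigma^2/2$ below $\sigma/(2\kappa)$. Apply the lemma to
the spread and to its negative, with $D=\Os(\eta^2\sigma^{3/2})$. The overshoot is
$\Os(\eta\sigma)$, so the spreads stay in $[v,2\sigma]$.

By Eq.~\eqref{eq:W}, $\E I_W\le-\gamma r^2/U$ when $W>34\kappa^4r^2$. The vectors
$\mathbf g_0$, $\mathbf g_u$ and $\mathbf g_u^*$ have norms $\Os(r)$. So
Eq.~\eqref{eq:step} allows $D=\Os(r\sigma\sqrt d/U)$. The overshoot is
$\Os(r\sigma\sqrt d+d\sigma)$, which is less than $r^2$.

In a regular state, $\|\psi\|\le\sqrt{2W}\le\kappa^3r$. Condition~\ref{a1} and
stationarity of $\hat\theta=0$ give
\[
\ip{\phi}{\mathbf g_0}\le-|\phi|^2+\kappa^4r|\phi|,\qquad
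\ip{\psi_u}{\mathbf g_u}\le-|\psi_u|^2+3\kappa^5r|\psi_u| .
\]
By Eqs.~\eqref{eq:mean} and \eqref{eq:step}, $|\phi|^2$ has drift at most $-vr^2$
when $|\phi|>2\kappa^4r$. The same holds for $|\psi_u|^2$ when
$|\psi_u|>6\kappa^5r$. In both cases $D=\Os(r\sigma\sqrt d)$, and the overshoot is
again less than $r^2$. Thus Eq.~\eqref{eq:regular} is maintained.

Let $\Omega$ be the event that the start is as described, the algorithm never
halts, its final state is regular, and the coupling with the unmodified algorithm
succeeds. Then $\prob(\Omega^c)$ is negligible. It is at most $e^{-t}\le\delta$ for
large $A$.

\medskip\noindent\emph{Step 3: the error bound.}
Let $\bar W_k$ and $\bar G_k$ be the expectations of $W$ and $G$ after $k$ visits,
restricted to the event that the algorithm has not halted. Both functions are
nonnegative, and $\bar W_0+\bar G_0\lesssim r^2$. With $\varrho=1-\gamma/U$,
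Eq.~\eqref{eq:W} gives
\[
\bar W_k\lesssim\varrho^kr^2+s^2 .
\]
Eqs.~\eqref{eq:convex} and \eqref{eq:G}, together with $P\le W$, give
\[
\bar G_{k+1}\le(1-v/2)\bar G_k+v\bar W_k+\lambda^C\sigma s^2 .
\]
Since $\varrho\ge1-v/4$, we have
$\sum_{j<k}v(1-v/2)^{k-1-j}\varrho^j\le4\varrho^k$. Therefore
$\bar G_k\lesssim\varrho^kr^2+s^2$. Taking $k=MU$, and $A$ larger than the implied
exponent, proves Eq.~\eqref{eq:main}. The last assertion of the theorem is the
first inequality in Eq.~\eqref{eq:convex}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Let $\lambda_0=C_1\kappa\log(2\kappa UNd_*/\epsilon)$ and
$\Lambda=\lceil\lambda_0^A\rceil$. Choose $\delta=1/20$ and
\[
d=\max(d_*,\Lambda),\qquad
\sigma=\frac{\epsilon^{1/(\beta-1)}}{\Lambda^2d},\qquad
J=\Big\lceil\frac{\Lambda^3Nd}{\epsilon}\Big\rceil,\qquad
M=\Big\lceil\frac{\Lambda}{\sigma}\Big\rceil .
\]
Then $\lambda\le C\kappa\{A\log\lambda_0+\log(2UNd_*/\epsilon)\}\le\lambda_0$,
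provided $C_1$ is large enough in terms of $A$. Since
$\epsilon\le\epsilon^{1/(\beta-1)}$, Eq.~\eqref{eq:tuning} holds.

Each of the first three terms in braces in Eq.~\eqref{eq:main} is at most
$\epsilon/\Lambda^2$. The fourth is zero if $\chi=0$. If $\beta=2$, it is at most
$\kappa^2d\sigma=\kappa^2\epsilon/\Lambda^2$ by \ref{a3}. So
$\E[G(\bar\theta^M)1_\Omega]\le(3+\kappa^2)\epsilon/\Lambda\le\epsilon/20$, and
Markov's inequality completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct models indexed by $Ud$ signs. Accurate maximization reveals most of
the signs, whereas one simulated transition says very little about them.

\medskip\noindent\emph{The models.}
Fix a smooth function $\zeta:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero
on $[4,\infty)$. For a unit vector $a$, the second and third derivatives of
$x\mapsto\ip{a}{x}\zeta(|x|^2)$ have operator norms at most some $C_2\ge1$. By the
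chain rule, $C_2$ can be chosen independently of $a$ and $d$. Put
\[
\alpha=9\sqrt\epsilon,\qquad R=(C_2\alpha)^{1/(\beta-1)} .
\]
For small $c$, we have $\alpha\le R\le1/5$. Given $\xi\in\{-1,1\}^{U\times d}$,
define
\[
\varphi_u(\psi)=\alpha d^{-1/2}\ip{\xi_u}{\psi}\,\zeta(|\psi|^2/R^2).
\]
Then $|\varphi_u|\le2\alpha R\le1/10$, $\|\nabla^2\varphi_u\|\le R^{\beta-2}\le1$
and $\|\nabla^3\varphi_u\|\le R^{\beta-3}$.

Take $N_u=N$ and a fixed initial state. Let $X_{u,1},\dots,X_{u,N}\in\{-1,1\}$ be
independent, and let the observations be binary, with
\[
\prob(X_{u,n}=1)=e^{\varphi_u(\psi_u)/N}-\frac12,\qquad
\prob(Y_{u,n}=1\mid X_{u,n}=x)=\frac{2+x}{4}\,e^{-(|\phi|^2+|\psi_u|^2)/N}.
\]
The data are $y^*_{u,n}=1$. Only the transition simulator depends on $\xi$. Direct
calculation gives
\[
\ell_{u,n}=-n\log2+\frac nN\big\{\varphi_u(\psi_u)-|\phi|^2-|\psi_u|^2\big\}.
\]
Hence $I\preceq-\nabla^2\ell_u\preceq3I$ everywhere. The maximizer is $\hat\phi=0$,
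$\hat\psi_u=\alpha\xi_u/(2\sqrt d)$, and every partial score vanishes there. This
gives \ref{a1}, \ref{a3}, \ref{a5} and $\chi=0$. Hessians at distance $x$ differ by
at most $\min(2R^{\beta-2},R^{\beta-3}x)\le2x^{\beta-2}$, which gives \ref{a2}.
The ratio in \ref{a4} is at most $3$.

\medskip\noindent\emph{Information in the simulations.}
Let $\prob_\xi$ be the law of the algorithm's calls, responses and output. Let
$\xi^{u,i}$ be $\xi$ with one sign reversed. This reversal affects only the calls
to unit $u$. At a call with parameter $\psi$, the response probability lies in
$[1/3,2/3]$. It changes by at most
\[
\frac{C\alpha|\psi_i|}{N\sqrt d}\,1\{|\psi|\le2R\},
\]
where $\psi_i$ here denotes the $i$th coordinate. The Kullback--Leibler divergence
of the response is at most a constant times the square of this change. Summing over
$i$, and using the chain rule for divergence, gives
\[
\frac1{Ud}\sum_{u,i}\mathrm{KL}\big(\prob_\xi\,\|\,\prob_{\xi^{u,i}}\big)
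\le\frac{CT\alpha^2R^2}{UN^2d^2}\le\frac18 .
\]
The last step uses $\alpha^2R^2\le C\epsilon^{\beta/(\beta-1)}$ and a small enough
$c$. By the inequalities of Pinsker and Jensen, the corresponding total variation
distances average at most $1/4$.

\medskip\noindent\emph{Conclusion.}
Draw $\xi$ uniformly. Estimate each $\xi_{u,i}$ by the sign of the $i$th coordinate
of $\tilde\psi_u$, counting zero as positive. Let $F$ be the fraction of errors. A
test between two equally likely laws at total variation distance $x$ errs with
probability at least $(1-x)/2$. Hence $\E F\ge3/8$. Since $F\le1$, it follows that
$\prob(F\ge1/8)\ge2/7$. On this event, strong concavity gives
\[
G(\tilde\theta)\ge\frac1{2U}\sum_u|\tilde\psi_u-\hat\psi_u|^2
\ge\frac{\alpha^2F}{8}\ge\frac{81}{64}\,\epsilon>\epsilon .
\]
So for at least one $\xi$, we have
$\prob_\xi(G(\tilde\theta)>\epsilon)\ge2/7>1/4$.\qed

\end{document}
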